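# A Confidence Penalty Turns Unlabeled Data into a Universum: The Limit of Federated Pseudo-Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-labeling is meant to move the decision boundary away from unlabeled data. To cope with class distribution mismatch, the federated algorithm Fed-SHVR of Wang, Wang, Sun and Chang adds a small confidence penalty on the unlabeled data. We ask which classifier it learns. For softmax models on fixed features, under a nondegeneracy condition, we prove that the server model divided by $\log t$ converges almost surely from every initialization, where $t$ counts communication rounds. Without the penalty, confidently predicted unlabeled samples impose margin constraints, as in a transductive support vector machine (SVM). Any positive penalty removes or reverses all of these constraints. If the objective is nearly minimized, or the features are nearly orthogonal, the limit is exactly the Universum SVM, whose boundary passes through every unlabeled sample. For Gaussian mixtures we obtain the limiting test accuracy in closed form. It increases with the mismatch ratio, and an arbitrarily small penalty can lower it from $1$ to $1/2$.

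## I. Introduction

Pseudo-labeling [2] and entropy minimization [3] reward confident predictions on unlabeled data. They are commonly understood as smooth relatives of the transductive SVM [4]. In federated semi-supervised learning (Fed-SSL), a client may hold unlabeled samples from classes for which it has no labels, and confidence is then dangerous. The Fed-SHVR algorithm [1] therefore softens the pseudo labels and applies a confidence penalty [5] to the unlabeled predictions.

The analysis in [1] bounds an optimality gap. Such a bound does not identify the classifier, and in overparameterized linear models the objective has no stationary point at all. This leaves a question: *when sharpening competes with a small confidence penalty, which one determines the final decision boundary?*

We show that the penalty prevails, however small its weight. Because it acts only on unlabeled data, it can keep their logit differences bounded while the labeled margins diverge. The unlabeled data then become a *Universum* [6], that is, examples treated as belonging to no class.

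### A. Related Works

On separable labeled data, gradient descent converges in direction to the SVM [7]. There are extensions to stochastic gradients [8], local updates [9] and homogeneous networks [10]. These results use losses that decrease with the margin.

The closest results are those of Ji and Telgarsky [11] and Thrampoulidis [12], who split the iterate into a convergent part and a diverging max-margin part. In particular, [12] shows that gradient descent with *fixed* soft labels leads to an SVM in which the classes in each label's support are tied. We borrow this decomposition. In both works the objective is convex and the data prescribe the ties. Here the model generates its own labels, so the objective is nonconvex and the ties depend on the run. The exponential tails of the losses also have opposite signs and could cancel.

Regularizers of both kinds used in [1] appear in [13]. Guarantees for self-training on mixtures are given in [14], [15], for algorithms without a confidence penalty. The Universum SVM was interpreted as a projection in [16] and extended to several classes in [17]. The method of [18] deliberately creates a Universum by assigning uniform labels. We know of no earlier result showing that sharpened pseudo-labeling leads to one.

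### B. Contributions

- **Convergence analysis:** We determine the form of the limit of Fed-SHVR, including mini-batches, unequal local steps, gradient corrections and pseudo labels frozen within a round (Theorem 1). The main tool is a directional convergence lemma that allows forces of both signs (Lemma 4).
- **Identification of the limit:** We give two conditions under which the limit is the Universum SVM. It is then independent of the regularization weights and of the partition among clients (Theorem 2).
- **Effect of mismatch:** We compute the limiting accuracy on Gaussian mixtures and show that it is discontinuous at zero penalty (Theorem 3).

**Synopsis:** Sections II and III describe the objective and the iteration. Section IV characterizes the limit, Section V evaluates its accuracy, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Formulation

### A. The Fed-SSL Objective

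Let $x_1,\dots,x_n\in\mathbb R^d$ be feature vectors. The set $\mathcal L$ indexes $N\ge1$ labeled samples with labels $y_i\in[C]$, where $C\ge2$. The set $\mathcal U$ indexes $M$ unlabeled samples. Client $k$ holds $N_k$ labeled and $M_k$ unlabeled samples and has weight $\omega_k>0$, with $\sum_k\omega_k=1$. Its samples have weights $\pi_i=\omega_k/N_k$ and $\pi_i=\omega_k/M_k$, respectively.

The model $\theta\in\mathbb R^{C\times d}$ predicts $p_i=\operatorname{softmax}(\theta x_i)$. Parameter matrices carry the Frobenius norm. With $\mathbf u$ the uniform distribution, the objective of [1] is

$$
F(\theta,\hat v)=-\sum_{i\in\mathcal L}\pi_i\log p_{i,y_i}+\sum_{j\in\mathcal U}\pi_j\Big[-\alpha_0\langle\hat v_j,\log p_j\rangle+\alpha_1\mathrm{KL}(\hat v_j,\mathbf u)+\alpha_2\mathrm{KL}(p_j,\mathbf u)\Big].\tag{1}
$$

Throughout, $\alpha_2\ge0$ and $\alpha_0>\alpha_1>0$. We put $q=\alpha_0/\alpha_1>1$. By [1, Lemma 1], the optimal pseudo label is the sharpened prediction $\hat v_j=\operatorname{softmax}(q\theta x_j)$. Substituting it gives

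$$
G(\theta)\triangleq\min_{\hat v}F(\theta,\hat v)=-\sum_{i\in\mathcal L}\pi_i\log p_{i,y_i}+\sum_{j\in\mathcal U}\pi_j\Phi(p_j)\ge0,
$$

where $\Phi(p)=-\alpha_1\log\sum_cp_c^q-\alpha_2H(p)+(\alpha_1+\alpha_2)\log C$ and $H$ is the Shannon entropy.

### B. The Universum SVM

The hard-margin Universum SVM $\theta^{\rm U}$ minimizes $\|\theta\|$ subject to

$$
(\theta x_i)_{y_i}-(\theta x_i)_c\ge1,\qquad i\in\mathcal L,\ c\ne y_i,\tag{2}
$$

$$
(\theta x_j)_1=\dots=(\theta x_j)_C,\qquad j\in\mathcal U.\tag{3}
$$

**Property 1.** *If (2)–(3) are feasible, then (1) has no stationary point.*

*Proof.* Moving along $\theta^{\rm U}$ leaves all unlabeled predictions unchanged. Hence

$$
-\langle\nabla_\theta F(\theta,\hat v),\theta^{\rm U}\rangle\ge\sum_{i\in\mathcal L}\pi_i\sum_{c\ne y_i}p_{i,c}>0.\qquad\blacksquare\tag{4}
$$

## III. The Fed-SHVR Iteration

Let $\mathbf 1_c$ be the $c$-th basis vector and $\mathbf 1$ the all-one vector. With pseudo labels computed at $\theta'$, the logit gradients at $\theta$ are

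$$
g_i(\theta,\theta')=\begin{cases}p_i-\mathbf 1_{y_i},&i\in\mathcal L,\\ \alpha_0\big(p_i-\operatorname{softmax}(q\theta'x_i)\big)+\alpha_2\,p_i\odot\big(\log p_i+H(p_i)\mathbf 1\big),&i\in\mathcal U.\end{cases}\tag{5}
$$

These maps are bounded and globally Lipschitz, and their entries sum to zero. Writing $g_i(\theta)=g_i(\theta,\theta)$, we have $\nabla G(\theta)=\sum_i\pi_ig_i(\theta)x_i^\top$.

Fed-SHVR combines gradient correction [19] with normalized averaging [20]. We use the equivalent form derived in [1, Remark 1], with step size $\eta$ and initial corrections $\mathbf d_k^0=0$.

**Client Update:** Client $k$ sets $\theta_k^{t,0}=\theta^t$. For $l=0,\dots,\tau_k-1$, it computes

$$
h_k^{t,l}=\sum_{i\text{ at client }k}b_i^{t,l}\,g_i(\theta_k^{t,l},\theta^t)x_i^\top,\qquad\theta_k^{t,l+1}=\theta_k^{t,l}-\eta\big(h_k^{t,l}+\mathbf d_k^t\big).
$$

Here $b_i^{t,l}\in[0,1]$ is the weight of sample $i$ in the current mini-batch.

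**Server Update:** Put $h_k^t=\tau_k^{-1}\sum_lh_k^{t,l}$, $h^t=\sum_k\omega_kh_k^t$ and $\gamma=\eta\sum_k\omega_k\tau_k$. The next model and corrections are

$$
\theta^{t+1}=\theta^t-\gamma h^t,\qquad\mathbf d_k^{t+1}=h^t-h_k^t.
$$

## IV. Convergence Analysis

### A. Assumptions

Let $\mathbb E_t$ denote expectation given the history before round $t$. For a sample $i$ at client $k$, put $\pi_i^t=\frac{\omega_k}{\tau_k}\sum_lb_i^{t,l}\in[0,1]$.

**Assumption 1.** $\mathbb E_t[\pi_i^t]=\pi_i$ for all $i$ and $t$.

This covers the uniform sampling of [1], complete reshuffled epochs and full batches.

**Assumption 2.** One of the following holds.

- **(a)** The unlabeled samples are linearly independent, and (2)–(3) are feasible.
- **(b)** $C=2$, and for each $w\ne0$ the samples with $\langle w,x_i\rangle\in\{0,\pm1\}$ are linearly independent.

Condition (a) holds whenever all samples are linearly independent. An example is distinct inputs under a strictly positive definite kernel.

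Condition (b) holds for almost every binary data set, for all $n$ and $d$. Indeed, generically any $d$ or fewer samples are independent. Prescribing a nonzero pattern in $\{0,\pm1\}^{d+1}$ on $d+1$ samples then forces a nontrivial determinant to vanish, while the zero pattern forces $w=0$.

### B. The Limit of Fed-SHVR

**Theorem 1.** *Under Assumptions 1–2, there is $\eta_0>0$ with the following property. For every $0<\eta\le\eta_0$ and every $\theta^0$, the statements below hold almost surely in case (a), and almost surely on the event $\{\|\theta^t\|\to\infty\}$ in case (b).*

*1) The limits $p_i^*=\lim_t\operatorname{softmax}(\theta^tx_i)$ and $\theta^*=\lim_t\theta^t/\log t$ exist, and $p_i^*=\mathbf 1_{y_i}$ for $i\in\mathcal L$.*

*2) Let $S_i$ be the support of $p_i^*$, choose $c_i\in S_i$, and define the gap $m_{ic}(\theta)=(\theta x_i)_{c_i}-(\theta x_i)_c$. Then $m_{ic}(\theta^*)=0$ for $c\in S_i$, and $m_{ic}(\theta^*)\ge1$ for $c\notin S_i$.*

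*3) The matrix $\theta^*$ is the unique minimizer of $\|\theta\|$ subject to (2), the ties $m_{jc}(\theta)=0$ for $j\in\mathcal U$ and $c\in S_j$, and*

$$
\begin{aligned}
&m_{jc}(\theta)\ge1\quad\text{for all }j\in\mathcal U,\ c\notin S_j,&&\text{if }\alpha_2=0,\\
&m_{jc}(\theta)\le1\quad\text{for those }j\in\mathcal U,\ c\text{ with }m_{jc}(\theta^*)=1,&&\text{if }\alpha_2>0.
\end{aligned}\tag{6}
$$

*Proof.* See Appendix A.

**Remark 1.** If $\alpha_2=0$ and every $S_j$ is a singleton, then $\theta^*$ is the SVM of the labeled and pseudo-labeled data. This is a local solution of the transductive problem. If $\alpha_2>0$, no unlabeled sample imposes a positive lower bound on a gap. The reason is visible in (5). For a class of small probability $p$, sharpening contributes about $\alpha_0p$ and the penalty about $\alpha_2p\log p$. The latter dominates as $p\to0$.

Let $P_j$ be the orthogonal projection onto the span of all samples other than $x_j$.

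**Theorem 2.** *In case (a) of Theorem 1, let $\alpha_2>0$. Then $\|\theta^*\|\le\|\theta^{\rm U}\|$. Moreover, $\theta^*=\theta^{\rm U}$ under either of the following conditions:*

1. *$\lim_tG(\theta^t)<\inf G+\delta_0$, where $\delta_0>0$ depends only on $C$, the $\alpha$'s and the weights $\pi_j$.*
2. *$\sqrt2\,\|\theta^{\rm U}\|\,\|P_jx_j\|<1$ for every $j\in\mathcal U$.*

*Proof.* See Appendix B.

**Remark 2.** By the first condition, every run that minimizes (1) learns the Universum SVM, whichever pseudo labels it selects. The second condition involves only the data, so it applies to every initialization. In both cases, the allocation of samples to clients has no effect on the limiting classifier.

## V. Accuracy under Class Distribution Mismatch

Take $C=2$ and write the labels as $\pm1$. Let $w$ be the first row of $\theta$ minus the second. The data are generated as follows.

- The $N$ labeled samples, and $(1-\rho)M$ of the unlabeled samples, have the form $y_i\mu+\xi_i$, with $\mu\neq0$.
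- The other $\rho M$ unlabeled samples come from foreign classes. They have the form $\mu_j'+\xi_j$, with $\mu_j'\perp\mu$ and $\|\mu_j'\|\le\|\mu\|$.

The means and labels are deterministic, and the $\xi_i$ are independent $\mathcal N(0,I_d)$ vectors. Thus $\rho$ is the mismatch ratio. The test accuracy on the two target classes is $\Psi(\langle w,\mu\rangle/\|w\|)$, where $\Psi$ is the standard normal distribution function. Let $\mathrm{Acc}^*$ denote its limit as $t\to\infty$.

**Theorem 3.** *Let Assumption 1 hold, fix $N$, and let $d\to\infty$ with $\|\mu\|^2=o(d)$ and $M=o(d)$.*

*1) For any $\alpha_2>0$, any initialization and any $\eta\le\eta_0$,*

$$
\mathrm{Acc}^*=\Psi\left(\frac{\sqrt{Nd}}{d/\|\mu\|^2+(1-\rho)M}\right)+o_P(1).\tag{7}
$$

*2) Suppose $\alpha_2=0$, $\rho=0$, $\theta^0=0$ and $\|\mu\|^2/\sqrt{d\log d}\to\infty$. If $\eta$ is sufficiently small given the data, then $\mathrm{Acc}^*\to1$ in probability.*

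*Proof.* See Appendix C.

**Example 1:** Let $N=2$ and $\|\mu\|^2=M=\lfloor d^{3/4}\rfloor$, and start from zero with a small step size.

| Unlabeled data | Penalty | Limit of $\mathrm{Acc}^*$ |
|---|---|---|
| Discarded | Irrelevant | $1$ |
| Matched ($\rho=0$) | $\alpha_2=0$ | $1$ |
| Matched ($\rho=0$) | Any $\alpha_2>0$ | $1/2$ |
| Foreign ($\rho=1$) | Any $\alpha_2>0$ | $1$ |

**Example 2:** If $\|\mu\|^2=M=\lfloor\sqrt d\rfloor$, then (7) tends to $\Psi(\sqrt N/(2-\rho))$, which strictly increases with $\rho$. The *relevant* unlabeled samples cause the loss, because (3) projects out the signal they carry.

**Remark 3.** The CIFAR-10 experiment in [1] also shows accuracy rising with mismatch. Theorem 3 does not explain that experiment. There, a deep network is trained for finitely many rounds, and the classes missing at one client are labeled at others.

## VI. Conclusion

A confidence penalty confined to unlabeled data changes the margin problem that pseudo-labeling solves, and the change does not shrink with the penalty weight. Our results concern fixed features and small constant step sizes. They take $t\to\infty$ first. Since the dominant part of the model grows only like $\log t$, the limit may take extremely long to appear, and we make no claim about practical horizons. Trained features remain open, as does deciding which ties a run selects outside the conditions of Theorem 2.

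## Appendix A: Proof of Theorem 1

### A. Some Auxiliary Lemmas

The letter $A$ denotes a positive deterministic constant that may change between occurrences. The time after which an asymptotic estimate holds may be random.

Fix reference classes $c_i$, with $c_i=y_i$ on $\mathcal L$. For a *pair* $e=(i,c)$ with $c\ne c_i$, put

$$
X_e=(\mathbf 1_{c_i}-\mathbf 1_c)x_i^\top,\qquad g_e=(g_i)_c,\qquad\pi_e=\pi_i.
$$

The entries of $g_i$ sum to zero, so $-\nabla G=\sum_e\pi_eg_eX_e$. When $C=2$, $w$ denotes the difference of the rows of $\theta$. The sum of the rows is constant along a run, so $\|\theta^t\|\to\infty$ exactly when $\|w^t\|\to\infty$.

The first lemma excludes cancellation among the terms of the gradient.

**Lemma 1.** *Let $I$ be a set of unlabeled pairs, $E$ the set of all other pairs, and $P$ the orthogonal projection onto $\{X_e:e\in I\}^\perp$. There is a constant $R$ such that*

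$$
\sum_{e\in E}|g_e(\theta)|\le R\,\|P\nabla G(\theta)\|.
$$

*In case (a), this holds for all $\theta$. In case (b), it holds whenever $\|w\|\ge R$ and $|\langle X_e,\theta\rangle|\le\|w\|/R$ for all $e\in I$.*

*Proof.* In case (a), $P\theta^{\rm U}=\theta^{\rm U}$. Thus (4) bounds the labeled terms by $A\|P\nabla G\|$. The same bound then holds for $\|\sum\pi_eg_ePX_e\|$, summed over the unlabeled pairs in $E$. The matrices $X_e$ of all unlabeled pairs are linearly independent, so the $PX_e$ in this sum are independent too. This bounds the remaining terms.

In case (b), each sample has one pair, and we index pairs by samples. Write $\langle X_i,\theta\rangle=\langle w,\tilde x_i\rangle=m$, where $\tilde x_i=\pm x_i$. With $\sigma$ the logistic function, the scalar $g_i$ equals $\sigma(-m)$ for a labeled sample. For an unlabeled sample it equals

$$
\alpha_0\big(\sigma(-m)-\sigma(-qm)\big)-\alpha_2\,m\,\sigma(m)\sigma(-m).
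$$

Suppose the claim fails for $R=1,2,\dots$. Along a subsequence of counterexamples, $\|w\|\to\infty$, $w/\|w\|\to\hat w$, and $\pi_ig_i/\sum_E|g_e|\to\nu_i$ for $i\in E$. These limits satisfy

$$
\nu\ne0,\qquad\sum_{i\in E}\nu_i\tilde x_i\in\operatorname{span}\{x_j:j\in I\},\qquad\langle\hat w,x_j\rangle=0\ \ (j\in I).\tag{8}
$$

The $g_i$ are bounded, so $P\nabla G\to0$ and hence $\sum_E\pi_ig_i\langle\hat w,\tilde x_i\rangle\to0$. A labeled sample with $\langle\hat w,\tilde x_i\rangle<0$ would contribute a negative limit to this sum, while every other term tends to zero. So there is no such sample. It follows that

$$
\log|g_i|=-\|w\|\big(|\langle\hat w,x_i\rangle|+o(1)\big)\quad\text{whenever }\langle\hat w,x_i\rangle\ne0.
$$

The $g_i$ with $\nu_i\ne0$ are comparable in size. Their nonzero values of $|\langle\hat w,x_i\rangle|$ must therefore coincide. Assumption 2(b), applied to a multiple of $\hat w$, now shows that the samples in $I\cup\operatorname{supp}\nu$ are independent. This contradicts (8). $\blacksquare$

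Define

$$
a_t=\sum_i\|g_i(\theta^t)\|,\qquad D_t=\max_k\|\mathbf d_k^t\|,\qquad\Delta_t=\max_{k,l}\|\theta_k^{t,l}-\theta^t\|.
$$

In case (b), we work from now on within the event $\{\|\theta^t\|\to\infty\}$.

**Lemma 2.** *There is $\eta_0>0$, independent of $\theta^0$, such that for $\eta\le\eta_0$ the following hold almost surely: $\sum_ta_t^2<\infty$, $\Delta_t\to0$, and the predictions converge to a point $p^*$ of a deterministic finite set, with $p_i^*=\mathbf 1_{y_i}$ on $\mathcal L$.*

*Proof.* In this proof, $A$ does not depend on $\eta$. Lipschitz continuity gives $\|h_k^{t,l}\|\le A(a_t+\Delta_t)$, so $\Delta_t\le A\eta(a_t+\Delta_t+D_t)$. For small $\eta$, this and Assumption 1 yield

$$
\Delta_t+\|\mathbb E_th^t-\nabla G(\theta^t)\|\le A\eta(a_t+D_t),\qquad\|h^t\|+D_{t+1}\le A(a_t+\eta D_t).
$$

Since $\nabla G$ is Lipschitz,

$$
\mathbb E_tG(\theta^{t+1})\le G(\theta^t)-\gamma\|\nabla G(\theta^t)\|^2+A\eta^2(a_t^2+D_t^2).
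$$

Lemma 1 with $I=\emptyset$ gives $a_t\le A\|\nabla G(\theta^t)\|$ whenever it applies. Hence, for small $\eta$, the nonnegative process $V_t=G(\theta^t)+\eta^{3/2}D_t^2$ satisfies

$$
\mathbb E_tV_{t+1}\le V_t-\tfrac12\eta^{3/2}(a_t^2+D_t^2)+A\iota_t.
$$

Here $\iota_t=0$ in case (a), and $\iota_t$ is the indicator of $\{\|w^t\|<R\}$ in case (b). By the Robbins–Siegmund theorem [21], the subtracted terms in such an inequality are almost surely summable on $\{\sum_t\iota_t<\infty\}$. Thus $\sum_t(a_t^2+D_t^2)<\infty$. In particular, $\Delta_t\to0$, $\theta^{t+1}-\theta^t\to0$ and $g_i(\theta^t)\to0$. This settles the labeled predictions.

For an unlabeled sample, every limit point $p$ of the predictions satisfies, on its support,

$$
\alpha_2\log p_c-\alpha_0\,p_c^{q-1}\Big/\sum_{c'}p_{c'}^q=-\alpha_0-\alpha_2H(p).
$$

With the denominator fixed, the left side is strictly concave in $\log p_c$. So $p$ has at most two distinct positive entries. If it has one, it is uniform on its support. Otherwise, let the larger and smaller values have multiplicities $k_1,k_2$ and ratio $\mathrm e^{s}>1$. Subtracting their equations gives

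$$
\alpha_2s=\alpha_0\frac{(k_1+k_2\mathrm e^{-s})(1-\mathrm e^{-(q-1)s})}{k_1+k_2\mathrm e^{-qs}}.
$$

If $\alpha_2=0$, there is no positive solution. If $\alpha_2>0$, there are finitely many, because the right side is analytic on $\mathbb R$ and bounded on $[0,\infty)$. The possible limit points thus form a finite set. Since the increments vanish, the predictions converge. $\blacksquare$

Fix one of the finitely many candidates $p^*$, and let $\Omega$ be the event on which Lemma 2 holds with this limit. Choose $c_i\in S_i$. Let $I$ consist of the pairs with $c\in S_i$, and let $E$ and $P$ be as in Lemma 1. Put

$$
\vartheta^t=P\theta^t,\qquad Y_e=PX_e,\qquad m_e^t=\langle Y_e,\vartheta^t\rangle\qquad(e\in E).
$$

On $\Omega$, for $e=(i,c)\in I$, the gap $\langle X_e,\theta^t\rangle$ tends to $\log(p^*_{i,c_i}/p^*_{i,c})$. Thus $\theta^t-\vartheta^t$ tends to a matrix determined by $p^*$.

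For $e=(i,c)\in E$, it follows that $m_e^t\to\infty$, and that $p_{i,c}$ is asymptotic to a deterministic positive multiple of $\exp(-m_e^t)$. This also holds at the local iterates, because $\Delta_t\to0$. The corresponding pseudo-label entry is $O(\exp(-qm_e^t))$, which is negligible. Consequently, (5) gives

$$
\vartheta^{t+1}=\vartheta^t+\sum_{e\in E}\lambda_e^tY_e,\qquad\lambda_e^t=\gamma\pi_i^t(1+o(1))\chi_e(m_e^t),\tag{9}
$$

where, for deterministic constants $\kappa_e>0$,

$$
\chi_e(m)=\begin{cases}\kappa_e\,\mathrm e^{-m},&\text{if }i\in\mathcal L\text{ or }\alpha_2=0,\\-\kappa_e\,m\,\mathrm e^{-m},&\text{if }i\in\mathcal U\text{ and }\alpha_2>0.\end{cases}\tag{10}
$$

**Lemma 3.** *Let $\epsilon_t=\sum_{e\in E}|\chi_e(m_e^t)|$. Almost surely on $\Omega$, $\epsilon_t\le A/t$ for all large $t$.*

*Proof.* The process $\epsilon_t$ is positive and adapted on the whole probability space. On $\Omega$ it is square summable, by Lemma 2. Define

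$$
U(\vartheta)=\sum_{e\in E}\pi_e\int_{\langle Y_e,\vartheta\rangle}^\infty\chi_e(m)\,dm.
$$

On $\Omega$ we have $\nabla U(\vartheta^t)=P\nabla G(\theta^t)+o(\epsilon_t)$. For large $t$, Lemma 1 and (10) therefore give

$$
|U(\vartheta^t)|\le A\epsilon_t,\qquad\|\nabla U(\vartheta^t)\|\ge\epsilon_t/A,\qquad\sup_{\|\vartheta-\vartheta^t\|\le1}\|\nabla^2U(\vartheta)\|\le A\epsilon_t.\tag{11}
$$

For a small deterministic $\delta>0$, divide time into blocks by the stopping times

$$
T_0=0,\qquad T_{r+1}=T_r+L_r,\qquad L_r=\lceil\delta/\bar\epsilon_r\rceil,\qquad\bar\epsilon_r=\epsilon_{T_r}.
$$

Until $\delta$ is fixed below, constants do not depend on it. For large $r$, we have $\delta\le L_r\bar\epsilon_r\le2\delta$.

Note that $|\chi_e'|\le|\chi_e|$ on $[1,\infty)$. As long as $\vartheta^t$ stays within unit distance of $\vartheta^{T_r}$, each step therefore has length at most $A\bar\epsilon_r$. By induction, the entire block stays within distance $A\delta<1$. Throughout the block,

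$$
\chi_e(m_e^t)=(1+O(\delta))\,\chi_e(m_e^{T_r}).\tag{12}
$$

The block contributes at least $\delta\bar\epsilon_r/A$ to $\sum_t\epsilon_t^2$. Hence $\sum_r\bar\epsilon_r<\infty$ on $\Omega$.

Call block $r$ *bad* if $|\sum_{t=T_r}^{T_{r+1}-1}(\pi_i^t-\pi_i)|>\delta L_r$ for some $i$. The summands are martingale differences bounded by one. By Chebyshev's inequality, the conditional probability of a bad block is at most $n/(\delta^2L_r)\le n\bar\epsilon_r/\delta^3$. By the conditional Borel–Cantelli lemma, almost surely on $\Omega$ only finitely many blocks are bad.

For all large $r$, (9) and (12) now give

$$
\vartheta^{T_{r+1}}-\vartheta^{T_r}=\gamma L_r\big(-\nabla U(\vartheta^{T_r})+O(\delta\bar\epsilon_r)\big).
$$

By Taylor's formula and (11),

$$
U(\vartheta^{T_{r+1}})-U(\vartheta^{T_r})\le-\delta\bar\epsilon_r/A+A\delta^2\bar\epsilon_r.
$$

Fix $\delta$ so small that the negative term dominates. Summing, and using $U(\vartheta^t)\to0$ and (11), we obtain

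$$
\Sigma_r\triangleq\sum_{r'\ge r}\bar\epsilon_{r'}\le A\bar\epsilon_r\qquad(r\ge r_0)
$$

for some random $r_0$. Thus $\Sigma_{r+1}\le(1-1/A)\Sigma_r$. A geometric sum yields

$$
T_{r+1}-T_{r_0}\le\sum_{r'=r_0}^r\frac{2\delta}{\bar\epsilon_{r'}}\le A\sum_{r'=r_0}^r\frac1{\Sigma_{r'}}\le\frac A{\Sigma_r}\le\frac A{\bar\epsilon_r}.
$$

Together with (12), this proves the claim. $\blacksquare$

The last lemma is deterministic and makes no assumption on signs. We rescale logarithmic time and show that the SVM dual objective is monotone along every limiting path. The subsequent level-crossing step is a standard device from stochastic approximation [22]. A different limiting dynamics for normalized iterates is used in [23].

**Lemma 4.** *Let $(Y_e)_{e\in E}$ be finitely many vectors. Let $\vartheta^{t+1}=\vartheta^t+\sum_e\lambda_e^tY_e$ and $m_e^t=\langle Y_e,\vartheta^t\rangle$. Suppose that, for all large $t$,*

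$$
m_e^t\ge\log t-A,\qquad|\lambda_e^t|\le A\min\{1/t,\ m_e^t\exp(-m_e^t)\}.\tag{13}
$$

*Put $B\beta=\sum_e\beta_eY_e$ and $\Lambda(s)=\sum_{t<\exp(s)}\lambda^t$. Then $\vartheta^t/\log t$ converges. Moreover, $\Lambda(s)/s$ is bounded as $s\to\infty$, and its limit points lie in*

$$
\mathcal S=\big\{\beta:\ \langle Y_e,B\beta\rangle\ge1\ \text{ and }\ \beta_e(\langle Y_e,B\beta\rangle-1)=0\ \text{ for all }e\big\}.
$$

*Proof. Step 1: Finitely many candidates.* For $\beta\in\mathcal S$, the vector $B\beta$ is the minimum-norm solution of $\langle Y_e,\vartheta\rangle=1$ for $e\in\operatorname{supp}\beta$. Hence $B\mathcal S$ is finite. Let

$$
J(\beta)=\mathbf 1^\top\beta-\tfrac12\|B\beta\|^2.
$$

On $\mathcal S$ we have $J(\beta)=\frac12\|B\beta\|^2$, so $J(\mathcal S)$ is finite too.

*Step 2: Limiting paths.* By (13), $\|\Lambda(s')-\Lambda(s)\|\le A(1+|s'-s|)$. By the Arzelà–Ascoli theorem, every sequence $s_k\to\infty$ has a subsequence along which $\Lambda(s_ku)/s_k$ converges uniformly for $u\in[0,1]$. The limit $\phi$ is Lipschitz, with $\phi(0)=0$. Put $\psi=B\phi$.

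The first bound in (13) gives $\langle Y_e,\psi(u)\rangle\ge u$. Suppose the inequality is strict at some $u\in(0,1)$. Then, for some $\delta>0$, we have $m_e^t\ge(1+\delta)\log t$ in all rounds corresponding to a neighborhood of $u$. In those rounds $|\lambda_e^t|\le At^{-1-\delta/2}$, which is summable. So $\phi_e$ is constant near $u$.

If equality holds instead, then $u$ minimizes $\langle Y_e,\psi(u)\rangle-u$. In that case $\langle Y_e,\dot\psi(u)\rangle=1$ whenever the derivative exists. Combining the two cases gives, almost everywhere,

$$
\langle\dot\psi,\psi\rangle=u\,\mathbf 1^\top\dot\phi,\qquad\|\dot\psi\|^2=\mathbf 1^\top\dot\phi.\tag{14}
$$

*Step 3: Monotonicity.* Let $Q(u)=\mathbf 1^\top\phi(u)-\|\psi(u)\|^2/u$. Then $Q(0+)=0$, and (14) gives

$$
\dot Q=\Big\|\dot\psi-\frac\psi u\Big\|^2,\qquad\frac{d}{du}J\Big(\frac{\phi(u)}u\Big)=-\frac{Q(u)}{u^2}.
$$

So $Q$ is nonnegative and nondecreasing. We claim that

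$$
J(\phi(u_0)/u_0)\le J(\phi(1))\ \text{ for some }u_0\in(0,1)\quad\Longrightarrow\quad\phi(1)\in\mathcal S.\tag{15}
$$

Indeed, the hypothesis forces $Q=0$ on $[u_0,1]$, and hence on $(0,1]$. Then $\dot\psi=\psi/u$, so $\psi(u)=u\psi(1)$. If $\langle Y_e,\psi(1)\rangle>1$, Step 2 shows that $\phi_e$ is constant on $(0,1)$, so $\phi_e(1)=0$. This proves (15).

*Step 4: Convergence.* Put $\bar J(s)=J(\Lambda(s)/s)$. For $s\ge s'\ge1$,

$$
|\bar J(s)-\bar J(s')|\le A(1+s-s')/s.\tag{16}
$$

Suppose $\bar J$ does not converge. Choose levels with $\liminf\bar J<z'<z<\limsup\bar J$ and $z\notin J(\mathcal S)$. Take integers $s_k'\to\infty$ with $\bar J(s_k')\le z'$. Let $s_k$ be the first later integer with $\bar J(s_k)\ge z$.

By (16), $\bar J(s_k)\to z$, and $s_k'\le u_0s_k$ for some fixed $u_0\in(0,1)$ and all large $k$. Hence $\bar J(\lfloor u_0s_k\rfloor)<z$. A limiting path along $s_k$ therefore has $J(\phi(u_0)/u_0)\le z=J(\phi(1))$. By (15), $z\in J(\mathcal S)$, a contradiction.

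Thus $\bar J$ converges, and (15) applies to every limiting path. All limit points of $\Lambda(s)/s$ therefore lie in $\mathcal S$. The bounded sequence $\vartheta^t/\log t$ has vanishing increments, and its limit points lie in the finite set $B\mathcal S$. So it converges. $\blacksquare$

### B. Completion of the Proof

Work on one of the finitely many events $\Omega$. Lemma 3 and (9)–(10) imply (13). Since $\theta^t-\vartheta^t$ is bounded, Lemma 4 gives

$$
\frac{\theta^t}{\log t}\to\theta^*=\sum_{e\in E}\beta_ePX_e,\tag{17}
$$

where $\beta\in\mathcal S$ is any limit point of $\Lambda(s)/s$. With Lemma 2, this proves part 1. Part 2 follows from $P\theta^*=\theta^*$ and $\beta\in\mathcal S$.

By (9)–(10), $\beta_e\ge0$ for labeled pairs. For unlabeled pairs, $\beta_e\ge0$ if $\alpha_2=0$, and $\beta_e\le0$ if $\alpha_2>0$. Also, $\beta_e=0$ unless the corresponding gap equals one. These are the Karush–Kuhn–Tucker conditions for minimizing $\frac12\|\theta\|^2$ on the range of $P$ subject to (2) and (6). That problem is strictly convex, which proves part 3. $\blacksquare$

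## Appendix B: Proof of Theorem 2

All unlabeled gaps of $\theta^{\rm U}$ vanish, so it is feasible for the problem in Theorem 1 when $\alpha_2>0$. Hence $\|\theta^*\|\le\|\theta^{\rm U}\|$. If $S_j=[C]$ for every $j\in\mathcal U$, that problem is exactly (2)–(3). It remains to show that each condition forces full supports.

*Condition 1.* Moving mass $\epsilon$ from a positive entry of $p$ to a zero entry changes $\Phi$ by $\alpha_2\epsilon\log\epsilon+O(\epsilon)$. This is negative for small $\epsilon$. So the minimum of $\Phi$ on the boundary of the simplex exceeds its global minimum by some $\delta_1>0$.

By linear independence, all unlabeled predictions can be set to an interior minimizer of $\Phi$. Adding large multiples of $\theta^{\rm U}$ then sends the labeled loss to zero. Thus $\inf G=\sum_{j\in\mathcal U}\pi_j\min\Phi$. Since $\lim_tG(\theta^t)=\sum_{j\in\mathcal U}\pi_j\Phi(p_j^*)$, we may take $\delta_0=\delta_1\min_j\pi_j$.

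*Condition 2.* Each $PX_e-X_e$ lies in the span of the matrices indexed by $I$. So (17) can be written as $\theta^*=\sum_i\mathbf a_ix_i^\top$. Here the entries of each $\mathbf a_i$ sum to zero, and $(\mathbf a_j)_c=-\beta_{(j,c)}\ge0$ for $j\in\mathcal U$ and $c\notin S_j$.

Suppose that some $c\notin S_j$ exists. There is then $c'\in S_j$ with $(\mathbf a_j)_{c'}\le0$. We have $\theta^*(x_j-P_jx_j)=\|x_j-P_jx_j\|^2\mathbf a_j$. Part 2 of Theorem 1 therefore gives

$$
1\le(\mathbf 1_{c'}-\mathbf 1_c)^\top\theta^*x_j\le(\mathbf 1_{c'}-\mathbf 1_c)^\top\theta^*P_jx_j\le\sqrt2\,\|\theta^{\rm U}\|\,\|P_jx_j\|<1,
$$

a contradiction. $\blacksquare$

## Appendix C: Proof of Theorem 3

For large $d$, the samples are almost surely linearly independent, so Assumption 2(a) holds. We use the following bound [24]. For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt m$, with probability at least $1-2\mathrm e^{-s^2/2}$.

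### A. Positive Penalty

Let $\Pi$ project onto the orthogonal complement of the unlabeled samples. As in [16], the rows of $\theta^{\rm U}$ are $\pm w^{\rm U}/2$, where $w^{\rm U}$ is the SVM of the projected labeled samples.

The $N$ vectors $y_i\Pi x_i=\Pi\mu+y_i\Pi\xi_i$ have Gram matrix $\Gamma=d(I_N+o_P(1))$. With probability tending to one, $\Gamma^{-1}\mathbf 1$ is entrywise positive and is therefore the vector of SVM coefficients. Since $\Pi$ is independent of the labeled noise,

$$
\|w^{\rm U}\|^2=(1+o_P(1))\frac Nd,\qquad\frac{\langle w^{\rm U},\mu\rangle}{\|w^{\rm U}\|}=(1+o_P(1))\sqrt{\frac Nd}\,\|\Pi\mu\|^2+O_P\Big(\frac{\|\mu\|}{\sqrt d}\Big).\tag{18}
$$

Next, $\|P_jx_j\|\le\|\mu\|+\|P_j\xi_j\|$, and $\|P_j\xi_j\|^2$ is chi-squared with $n-1$ degrees of freedom. A union bound gives $\max_j\|P_jx_j\|=O_P(\|\mu\|+\sqrt n)=o_P(\sqrt d)$. As $\sqrt2\|\theta^{\rm U}\|=\|w^{\rm U}\|$, condition 2 of Theorem 2 holds with probability tending to one. On that event $\theta^*=\theta^{\rm U}$.

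It remains to compute $\|\Pi\mu\|^2$. The case $M=0$ is immediate. Otherwise, rotate so that $\mu$ lies along the first axis. The matrix of unlabeled samples has first row $v^\top$, with $v=\|\mu\|\bar y+\zeta$. Here $\zeta$ is standard Gaussian, and $\bar y_j$ equals $y_j$ for matched samples and $0$ for foreign ones. Let $Z$ contain the remaining rows, and put $W=(Z^\top Z)^{-1}$. The Sherman–Morrison formula gives

$$
\|\Pi\mu\|^2=\frac{\|\mu\|^2}{1+v^\top Wv}.
$$

Projecting the columns of $Z$ off the span of the foreign means leaves a standard Gaussian matrix with at least $d-1-M$ rows. Hence $\|W\|_{\rm op}\le(1+o_P(1))/d$, and $\zeta^\top W\zeta=o_P(1)$.

If $\bar y\ne0$, the Cauchy–Schwarz inequality gives $\bar y^\top W\bar y\ge\|\bar y\|^4/\|Z\bar y\|^2$, where $Z\bar y\sim\mathcal N(0,\|\bar y\|^2I_{d-1})$. With the operator bound, this shows that $\bar y^\top W\bar y=(1+o_P(1))(1-\rho)M/d$, which also holds for $\bar y=0$. The cross term in $v^\top Wv$ is $o_P(1)\,(1+\|\mu\|^2\bar y^\top W\bar y)$. Therefore

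$$
\|\Pi\mu\|^2=(1+o_P(1))\frac{d}{d/\|\mu\|^2+(1-\rho)M}.
$$

Substituting this into (18) proves (7).

### B. Zero Penalty

By Gaussian tail bounds and a union bound, with probability tending to one we have, for all $i$ and $j$,

$$
\langle y_ix_i,y_jx_j\rangle>0,\qquad\langle y_ix_i,\mu\rangle\ge\|\mu\|^2/2,\qquad\|x_i\|\le2\sqrt d.\tag{19}
$$

Fix such data and put $z_i=y_i\langle w,x_i\rangle$. A server step adds to $w$ a nonnegative combination of the vectors

$$
\sigma(-z_i)\,y_ix_i\quad(i\in\mathcal L),\qquad\big(\sigma(qz_j^t)-\sigma(z_j)\big)\,y_jx_j\quad(j\in\mathcal U).\tag{20}
$$

Here $z_i$ and $z_j$ are evaluated at local iterates, and $z_j^t$ at the server model.

First consider the gradient flow of $G$ from zero. It has the same forces, with $z_j^t=z_j$. By (19), every $z_i$ strictly increases whenever all of them are nonnegative. At time one, they all exceed some $2\delta>0$.

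The gradients and corrections are bounded, so $\Delta_t=O(\eta)$ uniformly in $t$. Hence $h^t$ equals $\nabla G(\theta^t)+O(\eta)$ plus a bounded martingale difference. By Doob's and Gronwall's inequalities, $\theta^{\lfloor1/\gamma\rfloor}$ converges in probability to the flow at time one as $\eta\to0$. For small $\eta$, all $z_i$ are therefore at least $\delta$ in that round, with probability at least $1-1/d$.

Take $\eta$ also so small that local drift changes each $z_i$ by less than $(q-1)\delta$. Whenever all $z_i^t\ge\delta$, every coefficient in (20) is then positive. By (19), no $z_i^t$ decreases, so this situation persists forever.

Consequently, the nonzero limit $w^*=\lim_tw^t/\log t$ lies in the cone generated by the vectors $y_ix_i$. By (19),

$$
\frac{\langle w^*,\mu\rangle}{\|w^*\|}\ge\frac{\|\mu\|^2}{4\sqrt d}\to\infty.\qquad\blacksquare
$$
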